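# A Short Proof of the Randomized Bounds for Online Load Balancing on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Caragiannis (SODA 2008) showed that online load balancing on unrelated machines under the $L_p$ norm admits a randomized algorithm with competitive ratio $1.222p$ against oblivious adversaries for integral $p\le 137$, and $\sqrt5$ for $p=2$. His proof tracks the moments of the random machine loads and ends with a computer calculation for each $p$. We obtain the same bounds with a simpler algorithm and no computer calculation. The algorithm greedily minimizes an explicit convex function of power sums of the job loads, and rounds independently. Its analysis consists of two applications of the arithmetic-geometric mean inequality and an elementary estimate of one recurrence. The same proof gives the ratio $1.2226p$ for every positive integer $p$.

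## 1 Introduction

In online load balancing on unrelated machines, $n$ jobs arrive one at a time, and each must be placed irrevocably on one of $m$ machines. Job $i$ reveals on arrival the load $w_{ij}\in(0,\infty]$ that it would add to each machine $j$. At least one of these loads is finite. The cost of a schedule is the $L_p$ norm of the vector of machine loads, and the $L_\infty$ norm is called the makespan. A randomized algorithm is $c$-competitive against oblivious adversaries if, on every job sequence fixed in advance, its expected cost is at most $c$ times the optimum. All randomized bounds below are meant in this sense.

Awerbuch et al. [2] proved that the greedy algorithm is $O(p)$-competitive. Caragiannis [5] showed that its ratio is exactly $1/(2^{1/p}-1)\approx 1.44p$, and that no deterministic algorithm does better. He then passed this barrier with a randomized algorithm, Balance. Its ratio is at most $1.222p$ for integral $p\le137$ [5, Theorem 4.1] and at most $\sqrt5$ for $p=2$ [5, Corollary 4.1]. For the makespan, where the optimal ratio is $\Theta(\log m)$ [1, 3], this gives $1.222e\lceil\ln m\rceil$ when $m\le e^{137}$. These randomized bounds are our subject.

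Later progress on them concerns $p=2$. Borst and Kashaev [4] gave a simpler analysis of Balance in that case, by fitting the dual of a semidefinite program. They also proved that $\sqrt5$ is optimal for independent rounding, and reached $\sqrt{4.9843}$ by correlated rounding. Huang et al. [8] improved this to $\sqrt{4.69}$. For the full range of $p$, we know of no proof of the bound $1.222p$ other than the original one.

Balance is driven by the first $p$ moments of each random machine load. A new job changes each moment by an amount that depends on all the lower ones. The analysis in [5] handles this coupling with recursively defined auxiliary functions and a three-variable inequality with free parameters. It arrives at $p-1$ conditions on two vectors of unknowns. One vector is guessed, and the other is computed in floating-point arithmetic for each $p\le137$. Bounds for larger $p$ are left open.

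We remove the coupling by using the power sums $\sum_i x_{ij}w_{ij}^k$ of a fractional assignment $x$ in place of the moments. These are linear in $x$, and none of them enters the update of another. The proof then splits into an offline inequality about rounding on one machine (Lemma 3.1) and a deterministic greedy argument (Lemma 3.2). The first dictates the weights used in the second, so there are no parameters to search for. For every positive integer $p$, the resulting ratio is at most $M_p^{1/p}$, where
$$M_p=\sum_{\pi\text{ a partition of }\{1,\dots,p\}}\ \prod_{B\in\pi}\frac{p}{|B|}.$$
We have $M_2=5$. Lemma 3.3 leads to $M_p^{1/p}<1.222p$ for $p\le137$, and to $M_p^{1/p}<1.2226p$ for all $p$. Thus we recover the randomized guarantees of [5], and randomization helps for every integer $p\ge2$. Our algorithm is essentially Balance when $p=2$. For larger $p$ it is different, and we make no new claim about Balance itself.

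Several ingredients come from earlier work. From [5] we keep the plan of computing probabilities online and rounding independently, and the idea of a potential with one term of degree $p$ for each order $k\le p$. Lemma 3.2 is the usual comparison of greedy with the optimum [2, 5], applied to our potential. Gupta, Krishnaswamy and Pruhs [7] analyzed fractional greedy and rounded it using Rosenthal's inequality, with weaker constants. Expanding a moment over set partitions is classical. Makarychev and Sviridenko [10] use related bounds, in terms of Bell numbers, for offline rounding. Our scaling of the $k$-th power sum by $k/p$ was suggested by the posterior matching principle of Kesselheim et al. [9], together with the dual form of Doob's inequality [6], whose constant in $L_{p/k}$ is $p/k$. The proofs below use none of these results.

Section 2 fixes notation, Section 3 contains the algorithm and its analysis, and Section 4 closes with a remark on implementation and some questions.

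## 2 Preliminaries

Throughout, $p$ is a positive integer, $[t]=\{1,\dots,t\}$, and $\log$ has base 2. We write $\Lambda_j$ for the final load of machine $j$ under the algorithm, and $\ell_j^*$ for its load in a fixed optimal schedule.

A *fractional assignment* is a matrix $x\ge0$ whose rows satisfy $\sum_jx_{ij}=1$. Pairs with $w_{ij}=\infty$ have $x_{ij}=0$ and are left out of all sums. To *round* $x$ is to send each job $i$ to machine $j$ with probability $x_{ij}$, independently over the jobs.

The *weight* of a set partition $\pi$ is $\omega(\pi)=\prod_{B\in\pi}p/|B|$. Let $M_t$ be the total weight of the partitions of $[t]$, with $M_0=1$; its dependence on $p$ is suppressed. Classifying partitions by the size $k$ of the block that contains $1$ gives, for $t\ge1$,
$$M_t=\sum_{k=1}^t\binom{t-1}{k-1}\frac pk\,M_{t-k}=\frac pt\sum_{k=1}^t\binom tk M_{t-k}.\tag{2.1}$$
We set $\alpha_k=\binom pkM_{p-k}$ for $k\in[p]$. The case $t=p$ of (2.1) says that $\sum_k\alpha_k=M_p$.

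Bounds for the makespan follow from a standard comparison of norms.

**LEMMA 2.1.** *A $c$-competitive algorithm for the $L_p$ norm is $cm^{1/p}$-competitive for the makespan.*

*Proof.* Apply $|v|_\infty\le|v|_p$ to the loads of the algorithm, and $|v|_p\le m^{1/p}|v|_\infty$ to the loads of a schedule of minimum makespan. ∎

## 3 Randomized online algorithms

For a matrix $x\ge0$, a machine $j$ and $k\in[p]$, define
$$r_{jk}(x)=\Big(\frac kp\sum_i x_{ij}w_{ij}^k\Big)^{1/k},\qquad \Phi(x)=\sum_j\sum_{k=1}^p\frac{\alpha_k}{k}\,r_{jk}(x)^p .$$

**Algorithm PowerSum.** Start with $x=0$. When job $i$ arrives, choose the probability vector $(x_{ij})_j$ that minimizes $\Phi$, keeping the earlier rows fixed and the later rows zero. Break ties by a fixed rule. Send the job to machine $j$ with probability $x_{ij}$, independently of all earlier choices.

The algorithm stores only $p$ running sums per machine. The matrix $x$ depends on the input alone, so against an oblivious adversary the output is the rounding of a fixed fractional assignment. The next two lemmas place the same quantity between the cost of this rounding and the optimum.

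**LEMMA 3.1.** *If any fractional assignment $x$ is rounded, then every machine $j$ satisfies*
$$\mathbb E[\Lambda_j^p]\le\sum_{k=1}^p\alpha_k\,r_{jk}(x)^p.$$

*Proof.* Drop the index $j$ and write $\Lambda=\sum_iw_iX_i$, where the $X_i\in\{0,1\}$ are independent with means $x_i$. Expand $\Lambda^p$ as a sum over $p$-tuples of jobs. A tuple is specified by the partition $\pi$ of $[p]$ that records which entries are equal, together with distinct jobs $i_B$ for the blocks $B\in\pi$. Its term has expectation $\prod_{B\in\pi}x_{i_B}w_{i_B}^{|B|}$. Allowing the jobs $i_B$ to coincide only adds non-negative terms, so
$$\mathbb E[\Lambda^p]\le\sum_\pi\prod_{B\in\pi}\sum_ix_iw_i^{|B|}=\sum_\pi\omega(\pi)\prod_{B\in\pi}r_{|B|}^{|B|}\le\sum_\pi\omega(\pi)\sum_{B\in\pi}\frac{|B|}p\,r_{|B|}^p .$$
The last step is the arithmetic-geometric mean inequality, since the block sizes add up to $p$.

A given set $B$ of size $k$ is a block of partitions of total weight $\frac pkM_{p-k}$. It therefore contributes $M_{p-k}\,r_k^p$ to the right-hand side. There are $\binom pk$ such sets. ∎

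**LEMMA 3.2.** *The fractional assignment $x$ computed by PowerSum satisfies*
$$\sum_j\sum_{k=1}^p\alpha_k\,r_{jk}(x)^p\le M_p\sum_j\ell_j^{*p}.$$

*Proof.* Each $r_{jk}^p$ is a non-negative linear function raised to the power $p/k\ge1$. Hence $\Phi$ is convex and continuously differentiable on $x\ge0$. Its partial derivatives
$$f_{ij}=\frac{\partial\Phi}{\partial x_{ij}}=\sum_{k=1}^p\frac{\alpha_k}k\,r_{jk}^{p-k}\,w_{ij}^k\qquad(\text{with }0^0=1)$$
are non-decreasing in every entry of $x$.

Let $x^i$ be the matrix after step $i$, and let $j(i)$ be the machine of job $i$ in the optimal schedule. Then
$$\Phi(x^i)-\Phi(x^{i-1})\le\sum_jx_{ij}f_{ij}(x^i)\le f_{i,j(i)}(x^i)\le f_{i,j(i)}(x).\tag{3.2}$$
The first inequality is convexity. The second holds because row $i$ minimizes $\Phi$, so the derivative of $\Phi$ in the direction of placing the whole job on $j(i)$ is non-negative. The third is monotonicity.

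Sum (3.2) over the jobs and use $\sum_{i:\,j(i)=j}w_{ij}^k\le\ell_j^{*k}$. Writing $r_{jk}$ for $r_{jk}(x)$, we get
$$\Phi(x)\le\sum_{j,k}\frac{\alpha_k}k\,r_{jk}^{p-k}\,\ell_j^{*k}\le\Phi(x)+\frac1p\sum_{j,k}\alpha_k\big(\ell_j^{*p}-r_{jk}^p\big),\tag{3.3}$$
where the second step is the arithmetic-geometric mean inequality $r^{p-k}\ell^k\le r^p+\frac kp(\ell^p-r^p)$. Cancel $\Phi(x)$ and recall that $\sum_k\alpha_k=M_p$. ∎

The two lemmas give $\mathbb E\big[\sum_j\Lambda_j^p\big]\le M_p\sum_j\ell_j^{*p}$. Jensen's inequality now completes the competitive analysis.

**COROLLARY 3.1.** *For every positive integer $p$, PowerSum is $M_p^{1/p}$-competitive against oblivious adversaries under the $L_p$ norm. For $p=2$ this ratio is $\sqrt{2\cdot2+1}=\sqrt5$.*

It remains to estimate the number $M_p$. We do so by exhibiting a product that satisfies (2.1) as an inequality. Let
$$h(z)=\frac z{\ln(1+z)}=\int_0^1(1+z)^s\,ds,\qquad I=\int_0^1\ln h(z)\,dz,\qquad \eta=\frac14+\frac12\ln\ln2,$$
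with $h(0)=1$.

**LEMMA 3.3.** *For every positive integer $p$, we have $M_p^{1/p}\le p\,e^{I-\eta/p}$.*

*Proof.* Let $\delta=1/(2p-1)$, and define $u_0,\dots,u_p$ by $(1+\delta)^{u_t}=1+t/p$. For $t\in[p]$ we have $\frac{p+t}{p+t-1}\ge1+\delta$. Hence $u_t\ge u_{t-1}+1$, and in particular $u_t\ge t$. We claim that, for $0\le t\le p$,
$$M_t\le N_t:=\prod_{s=1}^t\frac s{\delta u_s}.$$
Both sides equal $1$ for $t=0$. For $t\ge1$, recurrence (2.1) and induction give
$$\frac{M_t}{N_t}\le\frac pt\sum_{k=1}^t\frac{u_tu_{t-1}\cdots u_{t-k+1}}{k!}\,\delta^k\le\frac pt\sum_{k=1}^t\binom{u_t}k\delta^k\le\frac pt\big((1+\delta)^{u_t}-1\big)=1.$$
The second inequality uses $u_{t-s}\le u_t-s$. The third is Taylor's theorem for $(1+\delta)^{u_t}$, whose remainder after degree $t$ is non-negative because $u_t\ge t$. This proves the claim.

Since $s/(\delta u_s)=p\,h(s/p)/h(\delta)$, we obtain
$$M_p\le p^p\,h(\delta)^{-p}\prod_{s=1}^ph(s/p).$$
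We use the integral formula for $h$ twice. First, Jensen's inequality gives
$$h(\delta)\ge(1+\delta)^{1/2}=\Big(1-\frac1{2p}\Big)^{-1/2}\ge e^{1/(4p)}.$$
Second, $h$ is concave, and hence so is $\ln h$. The trapezoid rule therefore underestimates $I$. As $\ln h(0)=0$, this means
$$\sum_{s=1}^p\ln h(s/p)\le pI+\tfrac12\ln h(1)=pI-\tfrac12\ln\ln2 .$$
Together these give $M_p\le p^pe^{pI-\eta}$. ∎

**THEOREM 3.1.** *Against oblivious adversaries, PowerSum has the following guarantees on unrelated machines.*

1. *Under the $L_p$ norm, its competitive ratio is at most $\sqrt5$ for $p=2$, at most $1.222p$ for every positive integer $p\le137$, and at most $1.2226p$ for every positive integer $p$.*
2. *For the makespan on $m\ge2$ machines, when run with $p=\lceil\ln m\rceil$, its competitive ratio is at most $1.222e\lceil\ln m\rceil$ if $m\le e^{137}$. For every $m\ge2$ it is at most $1.2226e\lceil\ln m\rceil\le2.304\log m+3.324$.*

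*Proof.* We evaluate the two constants in Lemma 3.3. Integration by parts and the substitution $z=e^y-1$ give
$$I=-1-\ln\ln2+\int_0^{\ln2}\frac{e^y-1}y\,dy=-1-\ln\ln2+\sum_{k\ge1}\frac{(\ln2)^k}{k\cdot k!}.$$
The first six terms of the series add up to less than $0.834459$. The seventh is below $2.2\cdot10^{-6}$, and each later term is less than a tenth of its predecessor. So the series is below $0.834462$. Since $-\ln\ln2<0.366513$, we get $I<0.200975$ and $\eta>0.0667$.

Consequently, for every $p$,
$$I-\eta/p<0.200975<\ln1.2226=0.200979\ldots,$$
and for $p\le137$,
$$I-\eta/p<0.200975-\frac{0.0667}{137}<0.2004882<\ln1.222=0.2004888\ldots.$$
Part 1 follows from Corollary 3.1 and Lemma 3.3.

Part 2 follows from Part 1 and Lemma 2.1, because $m^{1/p}\le e$. The final inequality uses $1.2226e<3.324$ and $1.2226e\ln2<2.304$. ∎

These ratios lie below the deterministic lower bound $1/(2^{1/p}-1)$ of [5] for every integer $p\ge2$. For $p=2$ we have $\sqrt5<1+\sqrt2$. For $p\ge3$, the inequality $1/(e^y-1)\ge1/y-1/2$ for $y>0$ gives $1/(2^{1/p}-1)\ge p/\ln2-1/2>1.2226p$.

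## 4 Extensions and open problems

Each step of PowerSum minimizes a separable convex function over a simplex, which is a water-filling problem. Its optimality condition, the middle inequality of (3.2), plays the role of the Wardrop condition in [5]. For $p=2$ the derivatives $f_{ij}$ are affine, and the step can be solved exactly in rational arithmetic when the loads are rational.

For larger $p$, an approximate solution is enough. Suppose that each row satisfies
$$\sum_jx_{ij}f_{ij}(x^i)\le(1+\epsilon)\min_jf_{ij}(x^i).$$
Then (3.3) holds with $(1+\epsilon)\ell_j^*$ in place of $\ell_j^*$, so the ratio is at most $(1+\epsilon)M_p^{1/p}$. The margins in the proof of Theorem 3.1 show that the constants $1.222$ and $1.2226$ remain valid for $\epsilon\le10^{-7}$.

For $p=2$, the ratio $M_p^{1/p}$ is the best possible for independent rounding [4]. We have not proved this for $p\ge3$, and it would be interesting to know whether it holds. Two further questions are to find an equally simple argument for non-integral $p$, and to combine power sums with the correlated rounding of [4, 8].
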